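\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\Cst}{\mathcal{C}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Balancing fixed and proportional transaction cost\\
across many correlated stocks: a $d\log d$ law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor holds $d$ stocks and pays $\eps$ for every order in every stock, plus $\lambda$ per unit traded. We study the long-run Brownian tracking problem with quadratic opportunity cost that arises in small cost expansions. Consider a single-index market whose factor also moves the target portfolio. Under boundedness and non-degeneracy assumptions, we prove that as $d\to\infty$ the optimal loss is asymptotic to the sum of a term of order $\lambda^{2/3}d^{4/3}$ and a term of order $\eps^{1/2}d\log d$, uniformly in both costs. The coefficients are explicit up to one universal constant, which lies between $1/\sqrt8$ and $1/2$. The two costs therefore balance when $\eps^3(\log d)^6\asymp\lambda^4d^2$. Unless the proportional cost dominates, every asymptotically optimal strategy trades stocks to distances from their targets that are asymptotically log-uniform between $\eps^{1/4}$ and $\eps^{1/4}\sqrt d$. For arbitrary correlations, an explicit randomized strategy shows that $d^{1/3}$ and $\log d$ are the largest orders by which correlation can multiply the two single-stock losses.
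\end{abstract}

\section{Introduction.}

Alcala and Fahim \cite{AF} give a heuristic analysis of an investor with one stock who pays a fixed cost $\eps$ and a proportional cost $\lambda$. The investor waits while the deviation from the Merton position stays in a \emph{hold region}, and then trades to the edge of a smaller \emph{destination region}. They average the costs against the equilibrium density of the deviation, following Goodman and Ostrov \cite{GO}, and find that the two costs are comparable when $\eps^3\asymp\lambda^4$. Both regions then have size $O(\eps^{1/4})$, and the loss is of order $\eps^{1/2}$. We ask what becomes of this picture when there are many correlated stocks and the broker charges for each stock separately. We show that a common factor changes both the balance and the form of the optimal strategy.

For proportional cost the loss is of order $\lambda^{2/3}$; see Shreve and Soner \cite{SS} and Soner and Touzi \cite{ST}. Possama\"i, Soner and Touzi \cite{PST} treat several stocks. There the coefficient comes from an ergodic control problem which in general has no known explicit solution.

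For fixed cost the tractable multi-stock cases are of two kinds. If one fee pays for rebalancing the whole portfolio, the hold region is asymptotically an ellipsoid and the destination is its center; see Atkinson and Wilmott \cite{AW} and Altarovici, Muhle-Karbe and Soner \cite{AMS}. If fees are charged per stock but the stocks are uncorrelated, Liu \cite{Liu} reduces the problem with exponential utility to single stocks. The closest work to ours is by Altarovici, Reppen and Soner \cite{ARS} and by Cai, Rosenbaum and Tankov \cite{CRT}. The first derives formally the ergodic problem for mixed costs and solves it numerically for two correlated stocks, including the case of separate fees. The second proves that ergodic problems of this type, in linear programming form, give asymptotic lower bounds for tracking continuous It\^o processes. To our knowledge, even the order of growth of the loss in the number of correlated stocks was not known when fees are charged per stock.

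We determine the leading term of this ergodic problem for single-index markets, under assumptions (F) and (S) below. For example, suppose that returns and targets both have all pairwise correlations equal to a fixed $\varrho\in(0,1)$. In normalized units the optimal loss with $d$ stocks is
\begin{equation}\label{example}
(1+o(1))\Bigl[\varrho\,\bigl(\tfrac34\lambda\bigr)^{2/3}d^{4/3}+c_*\sqrt{\eps\varrho(1-\varrho)}\;d\log d\Bigr],
\end{equation}
where $c_*\in[1/\sqrt8,1/2]$ is a universal constant. So the loss \emph{per stock} from the fixed cost diverges for every such correlation. The logarithm appears because the factor has to be hedged on all time scales at once, and each scale costs the same. When the fixed cost is not negligible, almost all orders of an asymptotically optimal strategy leave the traded stock far outside the single-stock hold region. We also obtain the order of the loss with further factors, and an upper bound valid for every correlation structure.

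Section \ref{Fixed} states the results and analyzes the fixed cost through a problem about random walks. Section \ref{Both} constructs the strategies and combines the two costs. The constructions borrow three ideas. The first is that a path is a superposition of two-valued hysteresis processes \cite{BS}, which for Brownian motion are tied to the extrema studied by Neveu and Pitman \cite{NP}. The second is that uniformly staggered lumpy adjustments aggregate to a regulated Brownian motion, as in Caplin and Leahy \cite{CL}. The third is to replace a sum by one randomly chosen and reweighted term, as in Maurey's empirical method \cite{Pisier} and in Rhee and Glynn \cite{RG}.

Our theorems concern the ergodic problem itself. We do not prove the passage from utility maximization to that problem, in which the costs tend to zero for fixed $d$. We also do not have a closed form for $c_*$.

\section{Fixed transaction cost with many stocks.}\label{Fixed}

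\subsection{The local problem and the results}

Let $Q$ and $A$ be positive semidefinite $d\times d$ matrices. The target $Z$ is a driftless Brownian motion with covariance $A$ and $Z_0=0$, relative to a filtration satisfying the usual conditions. A \emph{strategy} is an adapted, right-continuous, piecewise constant process $U$ in $\mathbb R^d$, with $U_{0-}=0$ and finitely many jumps in bounded time. The deviation is $\xi=U-Z$. An \emph{order} is a pair $(i,t)$ with $U^i_t\ne U^i_{t-}$, and its \emph{destination} is $\xi^i_t$. For $\eps>0$ and $\lambda\ge0$ put
\begin{equation}\label{cost}
\Cst_T(U)=\frac1T\,E\biggl[\int_0^T\xi_t^\top Q\,\xi_t\,dt+\sum_{\text{orders }(i,t),\ t\le T}\bigl(\eps+\lambda|U^i_t-U^i_{t-}|\bigr)\biggr],
\end{equation}
and let $\Cst(U)=\limsup_{T\to\infty}\Cst_T(U)$ and $\Lambda=\Lambda(\eps,\lambda)=\inf_U\Cst(U)$. The filtration is part of the choice, so strategies may be randomized. Brownian scaling gives
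\begin{equation}\label{scaling}
\Lambda(\eps,\lambda)=\eps^{1/2}\Lambda(1,\lambda\eps^{-3/4}),
\end{equation}
with deviations measured in units of $\eps^{1/4}$. By the \emph{rate} of a quantity we mean its expected amount per unit time.

In Merton's problem with value function $f^0$, wealth $z$ and return covariance $\Sigma$, one takes $Q=-f^0_{zz}\Sigma/(2f^0_z)$, and $A$ is the local covariance of the deviation from the Merton portfolio. For $d=1$, the strategy with hold radius $\gamma$ and destination radius $\eta$ costs
\[
Q\,\frac{\gamma^2+\eta^2}{6}+A\,\frac{\eps+\lambda(\gamma-\eta)}{\gamma^2-\eta^2},
\]
which is the expression optimized in \cite{AF}. For stock $i$ alone, its infimum is $\sqrt{2\eps/3}\,g_i$ when $\lambda=0$ and $P_i$ when $\eps=0$, where
\[
g_i=\sqrt{Q_{ii}A_{ii}},\qquad P_i=\bigl(\tfrac34\lambda A_{ii}\bigr)^{2/3}Q_{ii}^{1/3}.
\]

We consider a sequence of markets indexed by $d\ge2$. The first assumption says that every stock has some specific risk and that one pervasive factor moves with the target. It allows any number of other factors.

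\begin{itemize}
\item[(F)] There are $s,\beta\in\mathbb R^d$ and a constant $C_0$, independent of $d$, such that
\[
Q\succeq\diag(s_i^2)+\beta\beta^\top,\qquad s_i\ge1/C_0,\qquad Q_{ii},A_{ii}\le C_0,\qquad v:=(\beta^\top A\beta)^{1/2}\ge d/C_0.
\]
\end{itemize}
Write $b=\max_i|\beta_i|$ and $\kappa=\max_i|\beta_i|/s_i$. Since $v\le bd\sqrt{C_0}$, we have $b\asymp\kappa\asymp1$ and $v\asymp d$. We call $\beta\cdot x$ the \emph{exposure} of a position $x$, and $\sum_is_i^2x_i^2$ its \emph{specific cost}. The second assumption selects single-index markets whose best hedging instruments are not exceptional.

\begin{itemize}
\item[(S)] $Q=\diag(s_i^2)+\beta\beta^\top$. For each $\delta>0$, the proportion of stocks with $|\beta_i|\ge(1-\delta)b$, and the proportion with $|\beta_i|/s_i\ge(1-\delta)\kappa$, stay bounded away from zero.
\end{itemize}
Let $c_*$ be the absolute constant defined in \eqref{cstar} below, and set
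\begin{equation}\label{PF}
P=\Bigl(\frac{3\lambda v^2}{4b}\Bigr)^{2/3},\qquad F=c_*\sqrt\eps\;\frac v\kappa\,\log d.
\end{equation}

\begin{theorem}\label{main}
Assume \textup{(F)}. As $d\to\infty$, uniformly in $\eps>0$ and $\lambda\ge0$,
\[
(1-o(1))(P+F)\le\Lambda\le C\,(P+F),
\]
where $C$ depends only on $C_0$. If \textup{(S)} also holds, then $\Lambda=(1+o(1))(P+F)$, with the same uniformity.
\end{theorem}

Thus $P\asymp F$ exactly when $\eps^3(\log d)^6\asymp\lambda^4d^2$. Formula \eqref{example} is the case $Q=A=(1-\varrho)\mathrm{Id}+\varrho\one\one^\top$. Up to units, this is the local problem for exponential utility and identical equicorrelated Black--Scholes stocks.

The next result describes what replaces the hold and destination regions. For $\alpha\in[0,\infty]$ let $N(\alpha)$ be the long-run rate of orders whose destination satisfies $|\xi^i_t|\le\eps^{1/4}d^{\alpha/2}$. Let $I(\alpha)$ be the long-run average of
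\[
E\sum_is_i^2(\xi^i_t)^2\,1\{|\xi^i_t|\le\eps^{1/4}d^{\alpha/2}\}.
\]
If these time averages do not converge, any of their limit points may be used.

\begin{theorem}\label{shape}
Assume \textup{(F)} and \textup{(S)}, and let $\eps,\lambda$ depend on $d$ in such a way that $P=O(F)$. For every sequence of strategies with $\Cst(U)\le(1+o(1))\Lambda$, and every fixed $\alpha\in[0,\infty]$,
\[
\frac{\eps N(\alpha)}F\to\frac{\min(\alpha,1)}2,\qquad\frac{I(\alpha)}F\to\frac{\min(\alpha,1)}2.
\]
\end{theorem}

The first limit says that the destinations are log-uniform between $\eps^{1/4}$ and $\eps^{1/4}\sqrt d$. The second says that, on the logarithmic scale, the deviations spread their second moment as a density with tail $|\xi|^{-3}$ would. Our last result shows that no correlation structure produces faster growth.

\begin{theorem}\label{general}
For all $d,Q,A,\eps,\lambda$ there is an explicit strategy, which uses only the diagonals of $Q$ and $A$, such that
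\begin{equation}\label{universal}
\Cst(U)\le d^{1/3}\sum_iP_i+\Bigl(\frac12\log d+\frac{13}{12}\Bigr)\sqrt\eps\sum_ig_i.
\end{equation}
The coefficient $d^{1/3}$ cannot be lowered. Moreover $1/\sqrt8\le c_*\le1/2$, and as $d\to\infty$
\begin{equation}\label{minimax}
\sup_{Q,A}\frac{\Lambda(\eps,0)}{\sqrt\eps\sum_ig_i}=(c_*+o(1))\log d,
\end{equation}
where the supremum is over all $Q,A$ with $\sum_ig_i>0$.
\end{theorem}

\subsection{Heuristic analysis of the fixed cost.}

This subsection only motivates the proofs. Take $s_i=\beta_i=1$. During a time $t$ the exposure of the target moves by about $v\sqrt t$. Suppose that moves on this time scale are absorbed by $k$ stocks. Each is displaced by $v\sqrt t/k$, so the specific cost is $v^2t/k$, while fees accrue at rate $\eps k/t$. The best choice is $k=vt/\sqrt\eps$. It costs $2v\sqrt\eps$, whatever the value of $t$.

A displacement that persists must be handed on to a larger group of stocks. The group size runs from $1$ to $d$, so about $\log d$ scales contribute equally. At group size $k$ the displacement is of order $\eps^{1/4}\sqrt{d/k}$, which explains the range in Theorem \ref{shape}.

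\subsection{Splitting a random walk.}

We will repeatedly \emph{deal} an amount $q\in h\mathbb Z$ to $m$ accounts in lots of size $h$. Account $\nu\in\{0,\dots,m-1\}$ receives $q^{[\nu]}=h\lfloor(q/h+\nu)/m\rfloor$. The shares add up to $q$, are nondecreasing in $q$, vanish when $q=0$, and are at most $h+|q|/m$ in modulus. Hence
\begin{equation}\label{deal}
\sum_\nu(q^{[\nu]})^2\le h|q|+\frac{q^2}m,\qquad\sum_\nu|q^{[\nu]}-\tilde q^{[\nu]}|=|q-\tilde q|.
\end{equation}
In particular, passing from $q$ to $\tilde q$ changes at most $|q-\tilde q|/h$ accounts.

Fix $n\ge2$ and a discrete filtration. In this subsection a \emph{sequence} is an adapted, square-integrable, real process $(R_k)_{0\le k<n}$, extended by $R_{-1}=R_n=0$. A \emph{splitting} of $R$ is a finite family of sequences $x^1,\dots,x^m$ with sum $R$. A \emph{holding} is a maximal time interval on which one $x^i$ is constant and nonzero. Thus a holding opens at $k$ if $x^i_k\notin\{0,x^i_{k-1}\}$, and one closes at $k$ if $x^i_{k-1}\notin\{0,x^i_k\}$. Put
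\[
\sL=\frac1nE\sum_{i,k}(x^i_k)^2,\qquad\sN=\frac1nE[\text{number of holdings}],\qquad\|R\|=\inf_{\text{splittings}}2\sqrt{\sL\sN}.
\]
A \emph{Gaussian walk} is a sequence $S$ with $S_0=0$ whose $n-1$ steps are standard normal, each independent of the past of the filtration. Let $\Gamma(n)$ be the infimum of $\|S\|$ over Gaussian walks on all filtered spaces, and define
\begin{equation}\label{cstar}
c_*=\liminf_{n\to\infty}\frac{\Gamma(n)}{\log n}.
\end{equation}

\begin{lemma}\label{norm}
The map $\|\cdot\|$ is a seminorm. With $\sA=\frac1n\sum_{k=0}^{n-1}E|R_k|$ and $\sV=\frac1n\sum_{k=0}^{n-1}E|R_k-R_{k-1}|$,
\[
\|R\|\le2\sqrt{\sA\sV}\le3\sA.
\]
\end{lemma}

\begin{proof}
Homogeneity is clear. Given two splittings, divide each member of the $j$-th into $p_j$ equal parts and take the union. The resulting product $\sL\sN$ is $(\sL_1/p_1+\sL_2/p_2)(p_1\sN_1+p_2\sN_2)$. Its infimum over $p_1,p_2$ is $(\sqrt{\sL_1\sN_1}+\sqrt{\sL_2\sN_2})^2$, which gives the triangle inequality.

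Next, deal $h\lfloor R/h\rfloor$ to $m$ accounts and put the remainder in one more. By \eqref{deal}, $\sL\le h\sA+2h^2+O(1/m)$ and $\sN\le\sV/h+2$. Let $m\to\infty$ and then $h\to0$. Finally, $\sV\le2\sA$.
\end{proof}

\begin{lemma}\label{positive}
We have $\Gamma(n)\ge(\log n-6)/\sqrt8$ and $\Gamma(2^J)\le2J$. Hence $1/\sqrt8\le c_*<\infty$.
\end{lemma}

\begin{proof}
For $n=2^J$, the walk $S_k$ is the sum over $0\le j<J$ of $S_{2^j\lfloor k/2^j\rfloor}-S_{2^{j+1}\lfloor k/2^{j+1}\rfloor}$. The $j$-th term has $\sA\le2^{j/2}$ and $\sV\le2^{-j/2}$, so Lemma \ref{norm} gives the upper bound.

For the lower bound take any splitting of $S$. For $\theta>0$ write $S=K+R$, where
\[
K_k=\sum_ix^i_k1\{|x^i_k|\le\theta\},\qquad R_k=\sum_ix^i_k1\{|x^i_k|>\theta\}.
\]
Then $\int_0^\infty|R_k|\,d\theta\le\sum_i(x^i_k)^2$. A holding of size $x$ contributes at most $2|x|1\{|x|\le\theta\}$ to the variation of $K$, and this has integral $1$ against $d\theta/(2\theta^2)$. So for $\mu>0$, with $r=\mu/(\sqrt2\,\theta)$,
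\begin{equation}\label{layers}
\sL+\mu^2\sN\ge\int_0^\infty\Phi\,d\theta,\qquad
\Phi=\frac1nE\Bigl[\sum_{k=0}^{n-1}|R_k|+r^2\sum_{k=0}^n|K_k-K_{k-1}|\Bigr].
\end{equation}
Let $w$ be even with $w(0)=0$ and $w''(x)=2(r-|x|)_+$. Then $w\ge0$, $|w'|\le r^2$, and $w''$ is $2$-Lipschitz. For a standard normal $G$, Taylor's formula gives
\[
Ew(x+G)-w(x)\ge\tfrac12w''(x)-\tfrac13E|G|^3\ge r-|x|-1.
\]
Therefore, for $0\le k\le n-2$,
\[
Ew(R_{k+1})-Ew(R_k)\ge r-1-E|R_k|-r^2E|K_{k+1}-K_k|.
\]
Also $Ew(R_{n-1})\le r^2(\sqrt n+E|K_n-K_{n-1}|)$. Summing over $k$ yields $\Phi\ge r-2-r^2/\sqrt n$ for $1\le r\le\sqrt n$. We change variables in \eqref{layers} and obtain
\[
\frac\sL\mu+\mu\sN\ge\frac1{\sqrt2}\int_1^{\sqrt n}\Bigl(r-2-\frac{r^2}{\sqrt n}\Bigr)\frac{dr}{r^2}\ge\frac{\log n-6}{\sqrt8}.
\]
It remains to minimize over $\mu$.
\end{proof}

The quantity $\sN$ charges nothing for closing a holding, whereas the investor must pay for it. The next lemma repeats one splitting on many time scales. Almost every closing can then share an order with an opening.

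\begin{lemma}\label{cascade}
Fix $n$ and a splitting of a Gaussian walk, with $m$ members and parameters $\sL,\sN$. Let $(S_k)_{k\in\mathbb Z}$ have independent standard normal steps. For $J\ge1$ put $M=2mn^J$ and $\bar S_k=n^{-J}\sum_{0\le i<n^J}S_{k-i}$. There are processes $(z^\nu_k)_{k\ge0}$, $1\le\nu\le M$, which are non-anticipating functions of $S$ and of independent auxiliary variables, such that
\begin{gather*}
\sum_\nu z^\nu_k=S_k-\bar S_k,\qquad E\sum_\nu(z^\nu_k)^2=J\sL/n,\\
E\,\#\{\nu:z^\nu_{k+1}\ne z^\nu_k\}\le Jn\sN+C\sqrt J,\qquad E\sum_\nu|z^\nu_{k+1}-z^\nu_k|\le C.
\end{gather*}
The constant $C$ depends only on $n$ and the splitting.
\end{lemma}

\begin{proof}
Each step of a Gaussian walk is independent of the past. So the splitting can be reproduced in law along any such walk, by drawing the vector $x_i$ from its conditional law given the walk up to time $i$ and $x_0,\dots,x_{i-1}$.

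For each level $0\le j<J$ and each integer $a$, start a \emph{run} at time $a$. It reproduces the splitting, with fresh randomness, along the walk $n^{-j/2}(S_{a+in^j}-S_a)$, $0\le i<n$. During its stage $i$, which consists of the times $a+in^j\le k<a+(i+1)n^j$, it holds the vector $n^{-j/2-1}x_i$. At any time $k$, each stage is occupied by $n^j$ runs of level $j$. The positions of that level add up to
\[
n^{-j-1}\sum_{0\le u<n^{j+1}}\bigl(S_{k-(u\bmod n^j)}-S_{k-u}\bigr)
=n^{-j}\sum_{0\le u<n^j}S_{k-u}-n^{-j-1}\sum_{0\le u<n^{j+1}}S_{k-u}.
\]
The sum over $j$ telescopes to $S_k-\bar S_k$. The expected sum of squares at level $j$ is $n^j\cdot n^{-j-2}\cdot n\sL=\sL/n$.

At time $k$, for each $0\le i\le n$, exactly one run of level $j$ passes from stage $i-1$ to stage $i$. Here stages $-1$ and $n$ are empty. So the numbers $O_j$ of openings and $O'_j$ of closings at that level are at most $m(n+1)$, and both have mean $n\sN$. The sizes of the holdings involved have an expected sum $O(n^{-j/2})$.

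Apart from auxiliary variables, which are independent across levels, $D_j=O'_j-O_j$ depends only on the $n$ increments $S_{k-in^j}-S_{k-(i+1)n^j}$, $0\le i<n$. For $j<j'$, the two Gaussian vectors concerned are correlated only through the pair $S_k-S_{k-n^{j+1}}$, $S_k-S_{k-n^{j'}}$, whose correlation is $n^{(j+1-j')/2}$. Gebelein's inequality \cite{Geb} states that square-integrable functions of two jointly normal variables with correlation $\rho$ have correlation at most $|\rho|$ in modulus. We apply it to the conditional expectations of $D_j$ and $D_{j'}$ given this pair, and get $|E[D_jD_{j'}]|\le Cn^{(j-j')/2}$. Hence $E(\sum_jD_j)^2\le CJ$.

At most $m\sum_{j<J}n^{j+1}\le M$ holdings are alive at any time. Keep each one in an account $z^\nu$ of its own. Place new holdings first in accounts that are being vacated at the same time, and then in empty accounts. The number of accounts that change is at most
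\[
\max\Bigl(\sum_jO_j,\sum_jO'_j\Bigr)\le\sum_jO_j+\Bigl|\sum_jD_j\Bigr|.
\]
This gives the third assertion. The fourth follows by summing $O(n^{-j/2})$ over $j$.
\end{proof}

We will apply the lemma to a standard Brownian motion $B$ with a time step $\Delta$. We take $S_k=B_{k\Delta}/\sqrt\Delta$, extended to $k<0$ by independent steps that are known at time $0$. Put
\begin{equation}\label{average}
B^\Delta_t=B_{\Delta\lfloor t/\Delta\rfloor},\qquad\bar B_t=\sqrt\Delta\,\bar S_{\lfloor t/\Delta\rfloor},\qquad\tau=n^J\Delta.
\end{equation}
Then $E(\bar B_t-B_t)^2\le\tau$. Since $\bar S_k-\bar S_{k-1}=n^{-J}(S_k-S_{k-n^J})$, the variation rate of $\bar B$ is at most $\tau^{-1/2}$.

\subsection{Fixed cost lower bound on each range of scales.}

From now on $\ell=\log d$.

\begin{prop}\label{window}
Assume \textup{(F)} and $\eps=1$. Consider horizons $T=T_d\ge d$ and strategies with $\Cst_T(U)=O(d\ell)$. Fix $0\le\alpha<\alpha'\le1$ and let $W=(d^{\alpha/2},d^{\alpha'/2}]$. Let $I_W$ be the average over $[0,T]$ of $E\sum_is_i^2(\xi^i_t)^21\{|\xi^i_t|\in W\}$. Let $N_W$ be the rate on $[0,T]$ of orders with $|\xi^i_t|\in W$. Then
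\[
2\sqrt{I_WN_W}\ge(\alpha'-\alpha-o(1))F.
\]
\end{prop}

\begin{proof}
Write $\langle X\rangle=T^{-1}E\int_0^TX_t\,dt$. All rates refer to $[0,T]$.

\emph{Step 1: passing to step processes.} Let $\hat Z^i$ start at $0$, and reset it to $Z^i$ whenever $|Z^i-\hat Z^i|=1$. It\^o's formula for $(Z^i-\hat Z^i)^2$ shows that resets occur at rate at most $A_{ii}$. The process $y=U-\hat Z$ is piecewise constant and $|y^i-\xi^i|\le1$. So $\langle|y|^2\rangle=O(d\ell)$, and the coordinates of $y$ jump at total rate $O(d\ell)$.

\emph{Step 2: choosing two thresholds.} Let $a(\theta)=\langle\sum_i|y^i|1\{|y^i|>\theta\}\rangle$. Let $\omega(\theta)$ be the sum over $i$ of the variation rates of $y^i1\{|y^i|\le\theta\}$. We have $\int_0^\infty a\,d\theta=\langle|y|^2\rangle$. As in \eqref{layers}, $\int_0^\infty\omega\,\theta^{-2}d\theta$ is at most twice the jump rate. Thus
\[
\int_0^\infty\Bigl(\theta a(\theta)+\frac{\omega(\theta)}\theta\Bigr)\frac{d\theta}\theta=O(d\ell).
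\]
We can therefore choose $\theta_1\in[2d^{\alpha/2},2e^{\sqrt\ell}d^{\alpha/2}]$ and $\theta_2\in[\frac12e^{-\sqrt\ell}d^{\alpha'/2},\frac12d^{\alpha'/2}]$ with
\begin{equation}\label{good}
\theta_ja(\theta_j)+\omega(\theta_j)/\theta_j=O(d\sqrt\ell),\qquad j=1,2.
\end{equation}
For large $d$, the inequalities $\theta_1<|y^i|\le\theta_2$ imply $|\xi^i|\in W$. Set $\Delta=\theta_2^{-2}$, $n=\lfloor\theta_2^2/\theta_1^2\rfloor$ and $\tau=n\Delta$. Then $\tau\asymp\theta_1^{-2}$, $\tau\le1$ and $\log n\sim(\alpha'-\alpha)\ell$.

\emph{Step 3: decomposing the factor.} Write $\beta\cdot Z=vB$. Since $Z=y+\hat Z-\xi$, we have $vB=X+Y+K$, where
\begin{gather*}
X=\sum_i\beta_iy^i1\{\theta_1<|y^i|\le\theta_2\},\qquad
Y=\sum_i\beta_iy^i1\{|y^i|>\theta_2\}-\beta\cdot\xi,\\
K=\sum_i\beta_iy^i1\{|y^i|\le\theta_1\}+\beta\cdot\hat Z.
\end{gather*}
By (F), $\langle|\beta\cdot\xi|\rangle=O(\sqrt{d\ell})$. Using \eqref{good} and $1\le\theta_1\le\theta_2\le\sqrt d$, we find
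\begin{equation}\label{parts}
\langle|Y|\rangle=O(d\sqrt\ell/\theta_2),\qquad\langle|K-vB|\rangle=O(d\sqrt\ell/\theta_1),
\end{equation}
and $K$ has variation rate $O(d\sqrt\ell\,\theta_1)$.

Let $t$ be uniform on $[0,T-1]$, independent of everything else and known at time $0$. Put $t_k=t+k\Delta$. Then $S_k=\theta_2(B_{t_k}-B_t)$ is a Gaussian walk for the filtration sampled at the times $t_k$, and
\begin{equation}\label{three}
\frac v{\theta_2}S_k=X_{t_k}+Y_{t_k}+(K_{t_k}-vB_t),\qquad0\le k<n.
\end{equation}
The mean of a nonnegative process at $t_k$ is at most $T/(T-1)=1+O(1/d)$ times its time average. Likewise, expected variations and jump counts on $(t,t+\tau]$ are at most $\tau T/(T-1)$ times their rates.

\emph{Step 4: estimating the three terms.} By Lemma \ref{norm} and \eqref{parts}, the second term in \eqref{three} has seminorm $O(d\sqrt\ell/\theta_2)$. For the third term,
\[
\sA\le O(d\sqrt\ell/\theta_1)+v\sqrt\tau,\qquad n\sV\le E|K_t-vB_t|+O(\tau d\sqrt\ell\,\theta_1).
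\]
Both bounds are $O(d\sqrt\ell/\theta_1)$. Its seminorm is therefore $O(d\sqrt\ell/(\theta_1\sqrt n))=O(d\sqrt\ell/\theta_2)$.

We split the first term into its $d$ summands. Since $|\beta_i|\le\kappa s_i$ and $|y^i-\xi^i|\le1$,
\[
\sL\le\tfrac T{T-1}\,\kappa^2\bigl(\sqrt{I_W}+O(\sqrt d)\bigr)^2=\kappa^2\bigl(I_W+O(d\sqrt\ell)\bigr).
\]
The expected number of openings at $k=0$ is $O(a(\theta_1)/\theta_1)=O(\tau d\sqrt\ell)$. Suppose that summand $i$ opens a holding at some $k\ge1$. Then $y^i$ jumps in $(t_{k-1},t_k]$, and its last jump there lands in $\theta_1<|y^i|\le\theta_2$. That jump is a reset of $\hat Z^i$ or an order counted in $N_W$. Hence $\sN\le\Delta(N_W+O(d\sqrt\ell))$.

Now apply the triangle inequality to \eqref{three} and multiply by $\theta_2$. Since $I_W,N_W=O(d\ell)$, we obtain
\[
v\,\Gamma(n)\le2\kappa\sqrt{I_WN_W}+O(d\ell^{3/4}).
\]
The claim follows from \eqref{cstar} and $\log n\sim(\alpha'-\alpha)\ell$.
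\end{proof}

\section{Fixed and proportional transaction cost with many stocks}\label{Both}

\subsection{A strategy for arbitrary correlations.}

Let $B$ be a standard Brownian motion. For $r>0$, the two-sided Skorokhod problem \cite{Har} has a unique solution $L^r$. It is the continuous process of finite variation with $L^r_0=0$ and $|B-L^r|\le r$, which increases only when $B-L^r=r$ and decreases only when $B-L^r=-r$. The process $B-L^r$ is a reflected Brownian motion, so its long-run mean square is $r^2/3$. It\^o's formula for its square shows that $L^r$ has variation rate at most $1/(2r)$.

The path of $L^r$ is piecewise monotone. Let $\sigma^r_t=\pm1$ be the direction of its last movement in $[0,t]$, and let $\sigma^r_t=0$ if it has not moved. Each change of direction requires a crossing of $[-r,r]$ by $B-L^r$. The crossing times are independent and identically distributed, with mean $4r^2$ and finite variance. By renewal theory and scaling, the expected number of changes of $\sigma^r$ in $[0,T]$ is at most $T/(4r^2)+C$, with $C$ absolute.

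The following identity is classical in the theory of hysteresis \cite{BS}. We include the proof.

\begin{lemma}\label{play}
For $0<r\le r'$ we have $L^r_t=L^{r'}_t+\int_r^{r'}\sigma^\rho_t\,d\rho$.
\end{lemma}

\begin{proof}
Let $D$ be the path $L^r$ reflected in $[-u,u]$. On an interval where $L^r$ is monotone, $D$ follows the increments of $L^r$ until it reaches an endpoint, and then stays there. So $L^r-D$ increases only when $L^r$ increases and $D=u$, and at such times $B-(L^r-D)=r+u$. The symmetric statement holds for decreases, and $|B-(L^r-D)|\le r+u$. By uniqueness, $L^r-L^{r+u}=D$.

It follows that $r\mapsto L^r_t$ is $1$-Lipschitz. For fixed $t$ and small $u$ we have $D_t=u\sigma^r_t$. Hence the right derivative in $r$ is $-\sigma^r_t$.
\end{proof}

We also use \emph{random rounding}. For a process $R$ of finite variation let $[R]_h=h\lfloor R/h+V\rfloor$, where $V$ is uniform on $[0,1]$, independent, and drawn at time $0$. Given $R$, the error $[R]_h-R$ is centered, bounded by $h$, and has variance at most $h^2/4$. Since rounding is monotone and unbiased, it preserves the expected modulus of each increment, and hence the expected variation. We always take right-continuous versions of step processes.

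Suppose that the coordinates of $U$ are conditionally independent given $Z$, with conditional means $\bar U^i$. The cross terms of $U-\bar U$ then vanish. Since $Q\preceq d\,\diag(Q_{ii})$,
\begin{equation}\label{biasvar}
E\,\xi_t^\top Q\,\xi_t\le\sum_iQ_{ii}\Bigl(E(U^i_t-\bar U^i_t)^2+d\,E(\bar U^i_t-Z^i_t)^2\Bigr).
\end{equation}
So correlation amplifies the bias of a strategy, but not its randomization error.

\begin{proof}[Proof of \eqref{universal}]
Stocks with $g_i=0$ need never be traded. We treat the others separately, with independent randomization. For stock $i$ write $g=g_i$, $a=\sqrt{A_{ii}}$ and $Z^i=aB$, and put
\[
h=(\eps/g^2)^{1/4},\qquad r=\max\bigl(d^{-1/2}h,\ d^{-1/3}\sqrt{P_i}/g\bigr),\qquad r'=\max(r,h).
\]
At time $0$ draw $\rho$ with density $2\rho/h^2$ on $(0,h)$, and hold
\begin{equation}\label{explicit}
U^i_t=a\Bigl([L^{r'}_t]_h+1\{\rho>r\}\,\frac{h^2}{2\rho}\,\sigma^\rho_t\Bigr).
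\end{equation}
The first term is a band strategy with trades of size $ah$, as in \cite{AF}. The second adds a fixed amount in the direction of the last swing of $B$ of size $2\rho$.

By Lemma \ref{play}, $\bar U^i=aL^r$. Let $\chi=\log(r'/r)$, so that $\chi\le\frac12\log d$. The conditional variance of $U^i_t/a$ is at most
\[
\frac{h^2}4+\int_r^{r'}\frac{h^4}{4\rho^2}\,\frac{2\rho}{h^2}\,d\rho=h^2\Bigl(\frac14+\frac\chi2\Bigr).
\]
The long-run rates of orders and of volume are at most, respectively,
\[
\frac1{2r'h}+\int_r^{r'}\frac1{4\rho^2}\,\frac{2\rho}{h^2}\,d\rho\le\frac{1+\chi}{2h^2},
\qquad\frac a{2r'}+a\int_r^{r'}\frac{2\,d\rho}{4\rho^2}=\frac a{2r}.
\]
We have $g^2h^2=\eps/h^2=\sqrt\eps\,g$. By \eqref{biasvar}, stock $i$ contributes at most
\[
\sqrt\eps\,g\Bigl(\frac34+\chi\Bigr)+\frac{d\,g^2r^2}3+\frac{\lambda a}{2r}.
\]
Finally, $d\,g^2r^2\le\sqrt\eps\,g+d^{1/3}P_i$. Also $\lambda a/(2r)\le\frac23d^{1/3}P_i$, because $P_i^{3/2}=\frac34\lambda ag$. Summing over $i$ gives \eqref{universal}.
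\end{proof}

\subsection{Asymptotic analysis of factor markets.}

The lower bound for the proportional cost is the usual one-dimensional verification argument, applied to the exposure.

\begin{lemma}\label{proportional}
Let $Q\succeq\beta\beta^\top$ with $v>0$, and let $\Cst(U)<\infty$. Let $H_T$ be the average of $E(\beta\cdot\xi_t)^2$ over $[0,T]$, and $V_T$ the volume rate on $[0,T]$. For every $\lambda\ge0$, with $P$ as in \eqref{PF},
\[
\liminf_{T\to\infty}\,(H_T+\lambda V_T)\ge P.
\]
\end{lemma}

\begin{proof}
Let $w$ be even with $w(0)=0$ and $w''(x)=2(P-x^2)_+/v^2$. Then $|w'|\le4P^{3/2}/(3v^2)=\lambda/b$. For $t\le T$, It\^o's formula gives
\[
Ew(\beta\cdot\xi_t)\ge Pt-T(H_T+\lambda V_T).
\]
Average over $t\in[T-1,T]$. The average of the left side is at most $(\lambda/b)\sqrt{TH_T}=o(T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The bound $\Lambda\le C(P+F)$ follows from \eqref{universal}, (F) and Lemma \ref{positive}. For the other statements it suffices to consider an arbitrary sequence $(\eps_d,\lambda_d)$.

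\emph{Lower bound.} By \eqref{scaling} we may take $\eps=1$. Passing to a subsequence, we may assume that $F=o(P)$ or $P=O(F)$. In the first case Lemma \ref{proportional} suffices. In the second, take $U$ with $\Cst(U)\le\Lambda+1=O(d\ell)$. Choose $T\ge d$ so large that $\Cst_T(U)\le\Lambda+2$ and $H_T+\lambda V_T\ge P-1$. Proposition \ref{window}, with $W=(1,\sqrt d]$, gives
\[
\Lambda+2\ge(H_T+\lambda V_T)+(I_W+N_W)\ge P-1+(1-o(1))F.
\]

\emph{Upper bound under \textup{(S)}: parameters.} Fix $\delta\in(0,1)$. By raising one of the two costs we can arrange that $\delta\le P/F\le1/\delta$. This does not decrease $\Lambda$, and it multiplies $P+F$ by at most $1+\delta$. After scaling we may thus assume
\[
\eps=1,\qquad P\asymp d\ell,\qquad\lambda\asymp\ell^{3/2}d^{-1/2}.
\]
Fix $n$ and a splitting of a Gaussian walk with $2\sqrt{\sL\sN}\le(1+\delta)c_*\log n$. Here $\sL,\sN>0$. Implied constants may depend on $\delta$ and on this splitting.

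Put $\kappa'=(1-\delta)\kappa$ and $b'=(1-\delta)b$. By (S) there are $\zeta>0$ and sets $\mathcal I,\mathcal I'$ of at least $\zeta d$ stocks each, with $|\beta_i|\ge\kappa's_i$ on $\mathcal I$ and $|\beta_i|\ge b'$ on $\mathcal I'$. Let $p=\lceil\ell^{3/2}\rceil$, and let $J$ be the largest integer with $pM\le\zeta d$, where $M=2mn^J$. Write $\beta\cdot Z=vB$ and apply Lemma \ref{cascade} and \eqref{average} with
\[
\Delta=\frac{np\kappa'}v\sqrt{\sN/\sL}.
\]
Then $J\log n\sim\ell$, $\Delta\asymp p/d$ and $\tau\asymp1$.

To \emph{store} a process $R$ in lots $h$, we deal $[R]_h$ to the stocks of $\mathcal I'$, and stock $i$ holds its share divided by $\beta_i$. The exposure is then within $h$ of $R$. Suppose that $ER_t^2\le K^2$ for all $t$, where $K\ge h$, and that $R$ has variation rate at most $\omega$. By \eqref{deal}, the mean specific cost is $O(hK+K^2/d)$. The order rate is at most $\omega/h$, and the volume rate is at most $\omega/b'$.

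\emph{The strategy.} It is the sum of four positions.

\begin{enumerate}
\item Hold $Z_{\lfloor t\rfloor}$. The exposure is $vB_{\lfloor t\rfloor}$. The mean specific cost of $Z_{\lfloor t\rfloor}-Z_t$, the order rate and the volume rate are $O(d)$.

\item Store $v(\bar B_t-B_{\lfloor t\rfloor})$ in lots $1$. Here $K,\omega=O(d)$. So the mean specific cost and both rates are $O(d)$.

\item Assign to the accounts $z^\nu$ disjoint groups of $p$ stocks from $\mathcal I$. Stock $i$ in group $\nu$ holds $v\sqrt\Delta\,z^\nu_{\lfloor t/\Delta\rfloor}/(p\beta_i)$. The exposure is $v(B^\Delta-\bar B)$. The mean specific cost and the order rate are at most, respectively,
\[
\frac{v^2\Delta}{p\kappa'^2}\,\frac{J\sL}n=\frac v{\kappa'}J\sqrt{\sL\sN},
\qquad\frac p\Delta\bigl(Jn\sN+C\sqrt J\bigr)=\frac v{\kappa'}J\sqrt{\sL\sN}+O(d\sqrt\ell).
\]
The proportional cost is $O(\lambda v/\sqrt\Delta)=O(d\ell^{3/4})$.

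\item With $r=\sqrt P/v$, store $v(L^r-B^\Delta)$ in lots $\sqrt d$. Here $K=O(\sqrt{pd})$, and we can take
\[
\omega=\frac{v^2}{2\sqrt P}+\frac v{\sqrt\Delta}=O(d^{3/2}).
\]
The mean specific cost is $O(d\ell^{3/4})$ and the order rate is $O(d)$. The proportional cost is at most $\lambda\omega/b'=\frac23P/(1-\delta)+O(d\ell^{3/4})$.
\end{enumerate}

Orders at time $0$ have finite expected cost and do not affect $\Cst$. The four exposures add up to $vL^r$, with an error of at most $1+\sqrt d$. So the long-run mean of $(\beta\cdot\xi)^2$ is at most $P/3+o(d\ell)$. By Minkowski's inequality, the mean specific cost of $\xi$ exceeds the bound in item 3 by at most $o(d\ell)$. Orders and volume are subadditive. Altogether,
\[
\Cst(U)\le\frac P3+\frac{2P}{3(1-\delta)}+\frac{2v}{\kappa'}J\sqrt{\sL\sN}+o(d\ell)
\le\frac{1+\delta}{1-\delta}(P+F)+o(d\ell).
\]
Since $\delta$ was arbitrary, the proof is complete.
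\end{proof}

\subsection{Destinations and the worst correlation.}

\begin{proof}[Proof of Theorem \ref{shape}]
Scale to $\eps=1$. For each $d$ choose $T\ge d$ such that $\Cst_T(U)\le\Cst(U)+1$, $H_T+\lambda V_T\ge P-1$, and the time average under consideration is within $1$ of its chosen limit point. By Theorem \ref{main} and $P=O(F)$, the total specific cost plus the total order rate on $[0,T]$ is at most $(1+o(1))F$.

Let $0<\alpha<1$, $W=(1,d^{\alpha/2}]$ and $W'=(d^{\alpha/2},d^{1/2}]$. Proposition \ref{window} gives
\begin{align*}
I_W+N_W&\ge2\sqrt{I_WN_W}\ge(\alpha-o(1))F,\\
I_{W'}+N_{W'}&\ge2\sqrt{I_{W'}N_{W'}}\ge(1-\alpha-o(1))F.
\end{align*}
These two bounds use up the total. So all four inequalities are equalities up to $o(F)$, and deviations and destinations with modulus outside $W\cup W'$ contribute $o(F)$. In particular $(\sqrt{I_W}-\sqrt{N_W})^2=o(F)$. Hence $I_W$ and $N_W$ both equal $(\alpha/2+o(1))F$. The same argument with the single window $(1,\sqrt d]$ covers $\alpha=0$ and $\alpha\ge1$.
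\end{proof}

\begin{proof}[End of the proof of Theorem \ref{general}]
For $Q=A=\one\one^\top$, Lemma \ref{proportional} with $\beta=\one$ gives $\Lambda\ge d^{1/3}\sum_iP_i$ for every $\eps$. Letting $\eps\to0$ shows that $d^{1/3}$ cannot be lowered.

Next take $Q=\mathrm{Id}+u^2\one\one^\top$ and $A=\one\one^\top$, with $u>0$ fixed. Then (F) holds with $v/\kappa=d$, while $\sum_ig_i=d\sqrt{1+u^2}$. Apply Theorem \ref{main} and let $u\to0$. This proves the lower bound in \eqref{minimax}. Comparison with \eqref{universal} gives $c_*\le1/2$, and Lemma \ref{positive} gives $c_*\ge1/\sqrt8$.

For the upper bound in \eqref{minimax}, fix a splitting with $2\sqrt{\sL\sN}\le(1+\delta)c_*\log n$. Let $J$ be the least integer with $n^J\ge d$. For a stock with $g=g_i>0$, write $Z^i=aB$ as before, and apply Lemma \ref{cascade} and \eqref{average} with
\[
\Delta=\frac n{Mg}\sqrt{\eps\sN/\sL},\qquad\text{so that}\qquad\tau\asymp\frac{\sqrt\eps}g.
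\]
Draw $\nu$ uniformly from $\{1,\dots,M\}$ and hold
\[
U^i_t=a\bigl([\bar B_t]_{\sqrt\tau}+M\sqrt\Delta\,z^\nu_{\lfloor t/\Delta\rfloor}\bigr).
\]
All auxiliary variables are taken independent across stocks. Averaging over $\nu$ and over the rounding shows that $\bar U^i=aB^\Delta$ and
\[
E(U^i_t-\bar U^i_t)^2\le a^2(\tau+M\Delta J\sL/n).
\]
The order rate is at most $1/\tau+(Jn\sN+C\sqrt J)/(M\Delta)$. The bias term in \eqref{biasvar} is at most $d\,g^2\Delta\le g^2\tau$. Stock $i$ therefore contributes at most
\[
\sqrt\eps\,g_i\bigl(2J\sqrt{\sL\sN}+O(\sqrt J)\bigr),
\]
where the implied constant does not depend on $Q$ or $A$. Since $J\log n\sim\log d$ and $\delta$ is arbitrary, \eqref{minimax} follows.
\end{proof}

We end with the price of keeping hold regions of the single-stock size. Assume (F) and $\lambda=0$, and suppose that a strategy keeps $|\xi^i|\le K\eps^{1/4}$ for all stocks at all times. Its orders have size at most $2K\eps^{1/4}$, so its fees are at least those of a proportional cost $\eps^{3/4}/(2K)$. Lemma \ref{proportional} then gives
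\[
\Cst(U)\ge\Bigl(\frac{3v^2}{8Kb}\Bigr)^{2/3}\sqrt\eps.
\]
For fixed $K$, this exceeds the optimal loss by a factor of order at least $d^{1/3}/\log d$, however the trades in the different stocks are coordinated.

\end{document}
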